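\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bz}{\bs{z}}
\newcommand{\br}{\bs{r}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bU}{\bs{U}}
\newcommand{\bX}{\bs{X}}

\title{A Short Proof of Linear Convergence in Games with Delayed Feedback\\ via a Modified Proximal Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who learn in games often see their rewards only after a delay. For unconstrained bilinear games with delay $m$, Fujimoto, Abe, and Ariu showed that Weighted Optimistic Gradient Descent-Ascent (WOGDA) converges as $\exp(-\Omega(t/m^{5}))$ under next-step prediction and as $\exp(-\Omega(t/(m^{2}\log m)))$ under extra prediction. This paper gives a short proof of both theorems, with the same step sizes, initial windows, and constants. We modify the matrix of the Proximal Point (PP) method so that every PP trajectory is exactly a WOGDA trajectory. One use of skew-symmetry shows that this PP contracts, and one telescoping sum shows that the residual of any WOGDA trajectory decays geometrically on its own. No expansion of an approximation error is needed. The proof also improves the two rates to $\exp(-\Omega(t/m^{4}))$ and $\exp(-\Omega(t/m))$.
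\end{abstract}

\section{Introduction}
Learning in games relies on prediction. Plain gradient play spirals away from the equilibrium of the game
\begin{align}
    \max_{\bs{x}}\min_{\bs{y}}\ \bs{x}^{\mathrm T}\bs{B}\bs{y}, \tag{bilinear game}\label{bilinear}
\end{align}
whereas agents who anticipate their next reward approach it~\citep{daskalakis2018,mokhtari2020}. When rewards arrive $m$ rounds late, the agents have to look further ahead, and \citet{fujimoto2025} proposed doing so by putting a larger weight on the most recent observation.

\citet{fujimoto2026} proved that the resulting algorithm, WOGDA, converges linearly, and that extra prediction improves the rate. Theirs is the only earlier proof that we know of. It compares WOGDA with an implicit method, the Extra Proximal Point (EPP), and most of the work goes into the gap between the two. This gap is written as the second difference of a double sum of iterates. A $j$-fold expansion of the update rule is then substituted into it twice, three families of terms are bounded, and the depth $j$ is tuned to the delay.

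A different choice of the implicit method makes these steps unnecessary. This paper makes two contributions.
\begin{itemize}
\item {\bf We give one short proof of both convergence theorems.} We use a PP method whose trajectories solve the WOGDA recursion exactly. The residual then obeys a closed recursion that does not involve the iterates. The only outside result that we need is Brouwer's fixed-point theorem.
\item {\bf The same proof gives faster rates.} It yields a contraction factor in every round, where the earlier proof yields one per window of rounds. For extra prediction, the resulting bound $\exp(-\Omega(t/m))$ has the scaling that \citet{fujimoto2026} observed numerically and left open.
\end{itemize}

\paragraph{Analysis based on a one-step method:}
Viewing optimism as an approximation of PP is the idea of \citet{mokhtari2020}. \citet{fujimoto2026} brought it to delayed feedback, and we keep their plan of a contraction plus an error. That a recursion with short memory is governed by an exact one-step recursion is also a known idea. It appears as the special solutions and dominant characteristic roots of equations with small delays~\citep{driver1976,driver1992}, and as the one-step method underlying a multistep integrator~\citep{kirchgraber1986}. In optimization, \citet{arjevani2020} isolate a dominant root to analyze delayed gradient descent on quadratics. Characteristic roots have also been used for bilinear games without delay~\citep{zhang2020,montbrun2022}. What we add is to write the one-step recursion of WOGDA in PP form, where skew-symmetry gives the contraction without any eigenvalue computation.

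\paragraph{Other results on delayed feedback:}
Optimal regret in zero-sum games is now known for fixed delays~\citep{zhuang2026} and arbitrary delays~\citep{esposito2026}. \citet{censor2026} determine the round complexity of delayed monotone variational inequalities. These results concern other algorithms and sublinear rates.

\section{Unconstrained Bilinear Game}
We consider the \ref{bilinear} over $\bs{x},\bs{y}\in\mathbb{R}^{d}$. In round $t=0,1,\dots$, the players choose $\bs{x}_{t}$ and $\bs{y}_{t}$, and their rewards are the gradients $\bs{B}\bs{y}_{t}$ and $-\bs{B}^{\mathrm T}\bs{x}_{t}$.

\subsection{Delayed Feedback}
The delay is a fixed integer $m\ge0$. Strategies in round $t+1$ may depend on the rewards of rounds $0,\dots,t-m$ only.

\subsection{Notation and Assumption}
Stack the two players as
\begin{align*}
    \bz_{t}=\begin{pmatrix}\bs{x}_{t}\\ \bs{y}_{t}\end{pmatrix},\qquad
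    \bA=\begin{pmatrix}\bs{O}&\bs{B}\\ -\bs{B}^{\mathrm T}&\bs{O}\end{pmatrix},
\end{align*}
so that the joint reward is $\bA\bz_{t}$. We write $\Delta\bz_{t}=\bz_{t+1}-\bz_{t}$. Vectors carry the Euclidean norm, matrices carry the operator norm, and logarithms are natural. The one assumption on the game is that of \citet{fujimoto2026}.

\begin{assumption}[Invertible Payoff Matrix]
The matrix $\bs{B}\in\mathbb{R}^{d\times d}$ is invertible.
\end{assumption}

Let $0<\lambda_{\min}\le\lambda_{\max}$ be the extreme singular values of $\bs{B}$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. All that we use about $\bA$ is that, for every $\bz\in\mathbb{R}^{2d}$,
\begin{align}
    \langle\bA\bz,\bz\rangle=0,\qquad \lambda_{\min}\|\bz\|\le\|\bA\bz\|\le\lambda_{\max}\|\bz\|. \label{skew}
\end{align}

\section{Algorithm}
WOGDA has a step size $\eta>0$ and a prediction length $n$, which we allow to be real. It keeps a running sum $\hat{\bz}_{t+1}=\hat{\bz}_{t}+\eta\bA\bz_{t+1}$ and, for $t\ge m$, plays $\bz_{t+1}=\hat{\bz}_{t-m}+(n+m)\eta\bA\bz_{t-m}$. Subtracting consecutive plays gives
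\begin{align}
    \Delta\bz_{t}=\eta\bA\{\bz_{t-m}+(n+m)\Delta\bz_{t-m-1}\}\qquad(t\ge m+1). \tag{WOGDA}\label{WOGDA}
\end{align}
Our results hold for every sequence satisfying this recursion, with arbitrary $\bz_{0},\dots,\bz_{m+1}$. The case $n=1$ is called next-step prediction, and $n>1$ is called extra prediction.

\section{Linear Convergence of WOGDA}
We now state Theorems 4.1 and 4.2 of \citet{fujimoto2026}, with the explicit constants from their appendix. The proof follows in \S\ref{s_proof}.

\subsection{Rate under Next-Step Prediction}
\begin{theorem}[Next-Step Prediction]\label{thm_next}
Let $n=1$ and $\eta=1/(56(m+1)^{2}\kappa^{2}\lambda_{\max})$. Put $W=4(m+1)$ and $c=24\cdot56^{2}$. Then, for every $t>W$,
\begin{align*}
    \|\bz_{t}\|\le\exp\left(-\frac{t}{c\kappa^{6}(m+1)^{5}}\right)\max_{0\le s\le W}\|\bz_{s}\|.
\end{align*}
\end{theorem}

\subsection{Rate under Extra Prediction}
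\begin{theorem}[Extra Prediction]\label{thm_extra}
Let $n=m/2+1$ and $\eta=1/(93(m+1)^{\frac{2j}{2j-1}}\kappa^{2}\lambda_{\max})$, where $j=\lfloor\log(m+1)\rfloor+2$. Put $W=2(m+1)(\log(m+1)+2)$ and $c=12\cdot93^{2}e$. Then, for every $t>W$,
\begin{align*}
    \|\bz_{t}\|\le\exp\left(-\frac{t}{c\kappa^{6}(m+1)^{2}(\log(m+1)+2)}\right)\max_{0\le s\le W}\|\bz_{s}\|.
\end{align*}
\end{theorem}

\paragraph{Range of $t$:}
The original statements leave the range of $t$ implicit. The initial window has to be excluded, since a nonzero maximum attained at some $s\ge1$ violates the bound at $t=s$. Inside the window, $\|\bz_{t}\|$ is at most the maximum by definition. Hence both bounds hold for all $t\ge0$ once their right-hand sides are multiplied by $1.0001$.

\section{Proof of Theorems \ref{thm_next} and \ref{thm_extra}}\label{s_proof}
In \S\ref{ss_pp}, we construct the modified PP and show that it contracts. In \S\ref{ss_residual}, we show that the residual decays. In \S\ref{ss_combination}, we put the two together. Throughout, we write
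\begin{align*}
    \nu=2n-1,\qquad L=n+2m+1,\qquad \beta=\tfrac{7}{5}\eta\lambda_{\max},\qquad q=L\beta,\qquad \mu=\nu\eta^{2}\lambda_{\min}^{2}.
\end{align*}
Here $\mu$ will govern the decay of the iterates, and $q$ that of the residual. We assume
\begin{align}
    1\le n\le m/2+1,\qquad L^{2}\beta\le\nu/10, \label{step}
\end{align}
which we check for both theorems at the end. Since $\nu\le m+1\le L/2$, it follows that
\begin{align}
    q\le\tfrac{1}{20},\qquad e^{q}\le\tfrac{20}{19},\qquad (m+1)\mu\le q^{2}\le\tfrac{1}{400}. \label{small}
\end{align}

\subsection{Analysis of Modified PP}\label{ss_pp}
Classical PP is the rule $\Delta\bz_{t}=\eta\bA\bz_{t+1}$. We replace $\eta\bA$ by a matrix $\bU$ to be chosen:
\begin{align}
    \Delta\bz_{t}=\bU\bz_{t+1},\qquad\text{that is,}\qquad \bz_{t}=(\bI-\bU)\bz_{t+1}. \tag{Modified PP}\label{MPP}
\end{align}
Along such a sequence, \ref{WOGDA} reads $\bU\bz_{t+1}=\eta\bA f(\bU)\bz_{t+1}$, where the polynomials $f$ and $g$ are defined by
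\begin{align*}
    f(x)=(1+(n+m)x)(1-x)^{m+1}=1+(n-1)x+g(x)x^{2}.
\end{align*}
So we look for a solution of $\bU=\eta\bA f(\bU)$.

\begin{lemma}[Contraction of Modified PP]\label{lem_pp}
There is a real matrix $\bU$ such that $\bU=\eta\bA f(\bU)$, $\|\bU\|\le\beta$, and
\begin{align*}
    \|(\bI-\bU)\bz\|\ge(1+\mu/3)\|\bz\|\qquad\text{for all }\bz\in\mathbb{R}^{2d}.
\end{align*}
\end{lemma}

\begin{proof}
The coefficients of $f$ are bounded in absolute value by those of $e^{(n+m)x}e^{(m+1)x}=e^{Lx}$. Hence $\|\bX\|\le\beta$ implies
\begin{align}
    \|f(\bX)-\bI\|\le e^{q}-1\le\tfrac{1}{19},\qquad \|g(\bX)\|\le L^{2}\sum_{i\ge2}\frac{q^{i-2}}{i!}\le L^{2}. \label{fg}
\end{align}
In particular, the continuous map $\bX\mapsto\eta\bA f(\bX)$ sends the compact convex set $\{\|\bX\|\le\beta\}$ into itself. By Brouwer's theorem, it has a fixed point $\bU$ there.

Let $\bv=\bU\bz=\eta\bA f(\bU)\bz$. By Eqs.~\eqref{skew} and \eqref{fg}, we have $\|\bv\|\ge\frac{18}{19}\eta\lambda_{\min}\|\bz\|$ and
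\begin{align}
    0=\langle\bv,f(\bU)\bz\rangle=\langle\bv,\bz\rangle+(n-1)\|\bv\|^{2}+\langle\bv,g(\bU)\bU\bv\rangle. \label{orthogonal}
\end{align}
The last term has absolute value at most $L^{2}\beta\|\bv\|^{2}\le\frac{\nu}{10}\|\bv\|^{2}$. Expanding the square and eliminating $\langle\bv,\bz\rangle$, we get
\begin{align*}
    \|\bz-\bv\|^{2}=\|\bz\|^{2}+\nu\|\bv\|^{2}+2\langle\bv,g(\bU)\bU\bv\rangle
    \ge\|\bz\|^{2}+\tfrac{4}{5}\nu\|\bv\|^{2}\ge\left(1+\tfrac{7}{10}\mu\right)\|\bz\|^{2}.
\end{align*}
Finally, $1+\frac{7}{10}\mu\ge(1+\mu/3)^{2}$ because $\mu\le\frac{3}{10}$.
\end{proof}

\subsection{Evaluation of Residual}\label{ss_residual}
Now let $\bz_{t}$ be any trajectory of \ref{WOGDA}. Its residual with respect to \ref{MPP} is
\begin{align*}
    \br_{t}=\Delta\bz_{t}-\bU\bz_{t+1}=(\bI-\bU)\bz_{t+1}-\bz_{t}.
\end{align*}

\begin{lemma}[Decay of Residual]\label{lem_residual}
If $\|\bz_{0}\|,\dots,\|\bz_{m+1}\|\le M$, then $\|\br_{t}\|\le3Mq^{\lfloor t/(m+1)\rfloor}$ for all $t\ge0$.
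\end{lemma}

\begin{proof}
For $t\le m$, we have $\|\br_{t}\|\le(2+\beta)M\le3M$. For $t\ge m+1$, \ref{WOGDA} and a telescoping sum give, respectively,
\begin{align*}
    \bU\bz_{t+1}+\br_{t}&=\eta\bA\{(\bI+(n+m)\bU)\bz_{t-m}+(n+m)\br_{t-m-1}\},\\
    \bz_{t-m}&=(\bI-\bU)^{m+1}\bz_{t+1}-\sum_{s=0}^{m}(\bI-\bU)^{m-s}\br_{t-s}.
\end{align*}
Insert the second line into the first. The terms in $\bz_{t+1}$ cancel because $\bU=\eta\bA f(\bU)$, leaving
\begin{align}
    \br_{t}=\eta\bA\Big\{(n+m)\br_{t-m-1}-\sum_{s=0}^{m}(\bI+(n+m)\bU)(\bI-\bU)^{m-s}\br_{t-s}\Big\}. \label{closed}
\end{align}
Each matrix in the sum has norm at most $e^{q}\le\frac{7}{5}$, so $\|\br_{t}\|\le q\max_{0\le s\le m+1}\|\br_{t-s}\|$. If this maximum is attained at $s=0$, then $\br_{t}=\bs{0}$ since $q<1$. In every case, therefore, $\|\br_{t}\|\le q\max_{1\le s\le m+1}\|\br_{t-s}\|$, and the claim follows by induction on $t$.
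\end{proof}

\subsection{Combination of Modified PP and Residual}\label{ss_combination}
Once the residual has dropped to the scale of $\mu$, the contraction absorbs it.

\begin{theorem}[Per-Round Rate of WOGDA]\label{thm_general}
Assume Eq.~\eqref{step}. Let $k\ge1$ be an integer with $q^{k}\le\mu/50$, and let $T=k(m+1)$. Then, for every $t\ge T$,
\begin{align*}
    \|\bz_{t}\|\le(1+\mu/4)^{-(t-T)}\max_{0\le s\le T}\|\bz_{s}\|.
\end{align*}
\end{theorem}

\begin{proof}
Write $M$ for the maximum and $\rho=1+\mu/4$. By Eq.~\eqref{small}, $\rho^{m+1}\le\frac{4}{3}$. For $t\ge T$ and $i=\lfloor(t-T)/(m+1)\rfloor$, Lemma~\ref{lem_residual} gives
\begin{align*}
    \rho^{t+1-T}\|\br_{t}\|\le\left(\tfrac{4}{3}\right)^{i+1}3Mq^{k+i}\le4q^{k}M\le\tfrac{\mu}{12}M.
\end{align*}
The claim is clear at $t=T$. If it holds at $t$, then by Lemma~\ref{lem_pp},
\begin{align*}
    \left(1+\tfrac{\mu}{3}\right)\|\bz_{t+1}\|\le\|(\bI-\bU)\bz_{t+1}\|\le\|\bz_{t}\|+\|\br_{t}\|\le\left(\rho+\tfrac{\mu}{12}\right)\rho^{-(t+1-T)}M.
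\end{align*}
As $\rho+\frac{\mu}{12}=1+\frac{\mu}{3}$, it holds at $t+1$.
\end{proof}

It remains to insert the two choices of parameters.

\begin{proof}[Proof of Theorems \ref{thm_next} and \ref{thm_extra}]
In Theorem~\ref{thm_next}, $\nu=1$ and $L=2(m+1)$, so
\begin{align}
    L^{2}\beta=\frac{\nu}{10\kappa^{2}},\qquad \mu=\frac{1}{56^{2}\kappa^{6}(m+1)^{4}}. \label{mu_next}
\end{align}
In Theorem~\ref{thm_extra}, $\nu=m+1$, $L\le\frac{5}{2}(m+1)$, and $2j-1\ge2\log(m+1)$, so
\begin{align}
    L^{2}\beta\le\frac{35\nu}{4\cdot93\kappa^{2}}\le\frac{\nu}{10\kappa^{2}},\qquad
    \mu=\frac{1}{93^{2}\kappa^{6}(m+1)^{1+\frac{2}{2j-1}}}\ge\frac{1}{93^{2}e\kappa^{6}(m+1)}. \label{mu_extra}
\end{align}
In both cases, Eq.~\eqref{step} holds and $W=(4+2\log\nu)(m+1)$. Moreover,
\begin{align*}
    q^{4}=(L^{2}\beta)^{2}\beta^{2}\le\frac{\nu^{2}}{100\kappa^{4}}\cdot2\kappa^{2}\eta^{2}\lambda_{\min}^{2}\le\frac{\nu\mu}{50}.
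\end{align*}
As $q\le1/e$, Theorem~\ref{thm_general} applies with $k=4+\lceil\log\nu\rceil$. Since $\nu$ is a positive integer, $\lceil\log\nu\rceil\le2\log\nu$, and thus $T\le W$. For $t>W$, we have $t-T\ge\frac{t}{T+1}\ge\frac{4t}{5W}$. Also, $\log(1+\frac{\mu}{4})\ge\frac{\mu}{4+\mu}\ge\frac{5\mu}{24}$. Therefore,
\begin{align*}
    \|\bz_{t}\|\le\exp\left(-\frac{\mu t}{6W}\right)\max_{0\le s\le W}\|\bz_{s}\|.
\end{align*}
With Eqs.~\eqref{mu_next} and \eqref{mu_extra}, this gives the two stated bounds.
\end{proof}

\section{Discussion}

\paragraph{Comparison with EPP:}
If $f$ is cut down to its linear part $1+(n-1)x$, then \ref{MPP} becomes $\Delta\bz_{t}=\eta\bA(\bz_{t}+n\Delta\bz_{t})$, which is EPP. The discarded part acts as an error that the iterates regenerate in every round, and the expansions of \citet{fujimoto2026} serve to bound it. Keeping all of $f$ removes the iterates from Eq.~\eqref{closed}. This is why we need no second differences and no expansion depth. The number $j$ appears above only because it is part of the prescribed step size. Nor does the rate have to be divided by the window length. After the initial window, Theorem~\ref{thm_general} with Eqs.~\eqref{mu_next} and \eqref{mu_extra} gives decay on the time scales $O(\kappa^{6}(m+1)^{4})$ and $O(\kappa^{6}(m+1))$, respectively.

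\paragraph{Larger step sizes:}
The following refinement is not needed for the main theorems. Theorem~\ref{thm_general} remains true if the condition $L^{2}\beta\le\nu/10$ is weakened to $L^{3}\beta^{2}\le\nu/200$. Indeed, the former was used only for $q\le1/20$ and for the last term of Eq.~\eqref{orthogonal}. Under the latter, $q^{2}\le\nu/(200L)\le1/400$ still holds. For the last term, we use skew-symmetry a second time. From $\langle\bU\bv,f(\bU)\bv\rangle=0$, we get $|\langle\bU\bv,\bv\rangle|\le\beta(e^{q}-1)\|\bv\|^{2}\le\frac{20}{19}L\beta^{2}\|\bv\|^{2}$. The comparison with $e^{Lx}$ gives $|g(0)|\le L^{2}/2$ and $\|g(\bU)-g(0)\bI\|\le L^{3}\beta/4$. Hence, as required,
\begin{align*}
    |\langle\bv,g(\bU)\bU\bv\rangle|\le\left(\tfrac{10}{19}+\tfrac{1}{4}\right)L^{3}\beta^{2}\|\bv\|^{2}\le\tfrac{\nu}{10}\|\bv\|^{2}.
\end{align*}
We may thus take $\eta=\sqrt{\nu/L^{3}}/(20\lambda_{\max})$, for which $\mu=\nu^{2}/(400\kappa^{2}L^{3})$, and $k=\lceil\log(50/\mu)\rceil$. For $n=1$, the step size has order $m^{-3/2}$ and the time scale is $O(\kappa^{2}(m+1)^{3})$. For $n=m/2+1$, the step size has order $m^{-1}$ and the time scale is $O(\kappa^{2}(m+1))$. These are the four exponents of $m$ fitted in the experiments of \citet{fujimoto2026}. We do not prove matching lower bounds.

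\paragraph{Conclusion:}
In bilinear games with a fixed delay, WOGDA with a small step size is a PP method for a modified matrix, up to a residual that vanishes geometrically. Both convergence theorems follow from this fact and skew-symmetry. The construction uses the linearity of the rewards and the constancy of the delay, so constrained games and varying delays would require a further idea.

\section*{Impact Statement}
This work simplifies the analysis of an existing algorithm. We foresee no direct societal effect.

\end{document}
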